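# Extreme Points of Gibbs-Preserving Stochastic Matrices Near Zero Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** As the temperature tends to zero, the polytope of Gibbs-preserving stochastic matrices converges to a polytope of block-triangular matrices, whose extreme points are counted by a product of Laguerre polynomials. We ask how many extreme points there are just before the limit. At sufficiently low temperature their number depends only on the degeneracies of the energy levels, and we give an exact recursion for it, valid for every degeneracy pattern. If all multiplicities are at most $M$, this number is the *square* of the zero-temperature count, up to factors depending only on $M$. We also show that, among invariant distributions with pairwise distinct subset sums, the nondegenerate low-temperature polytope has the fewest faces of every dimension and the high-temperature one has the most. We compute both vertex numbers exactly. They grow like $K(n!)^2$, with $K>0$, and like $e^{-1/e}\,n!\,n^{n-2}$.

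## 1. Introduction

In the resource theory of athermality, transitions between energy-incoherent states are produced by the stochastic matrices that fix the Gibbs distribution [HO]. These matrices form a polytope, so every allowed process is a mixture of finitely many extremal ones. At infinite temperature the extremal processes are the $n!$ permutations. At finite temperature they are harder to describe. Already for three nondegenerate levels, their number drops from 13 to 10 at a threshold temperature [MH].

Fix energies $E_1\ge\dots\ge E_n$ whose distinct values have multiplicities $\mu=(m_1,\dots,m_k)$, the ground level being last. Let
$$q(\beta)\propto(e^{-\beta E_1},\dots,e^{-\beta E_n})$$
be the Gibbs vector, and let $\mathcal S^q$ be the set of row-stochastic matrices $P$ with $qP=q$. Cunden, Czartowski, Gramegna and Ligabò [CCGL] proved that $\mathcal S^{q(\beta)}$ converges, as $\beta\to\infty$, to the set $\mathcal T_\mu$ of block-upper-triangular stochastic matrices with column-substochastic diagonal blocks. They also showed that
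$$\#\operatorname{ext}\mathcal T_\mu=\prod_{a=1}^k\widehat L_{m_a}(N_a),\qquad \widehat L_m(N)=\sum_{j=0}^m\binom mj^2j!\,N^{m-j},\tag{1.1}$$
where $N_a=m_{a+1}+\dots+m_k$.

Their point is that forming the semigroup does not commute with the zero-temperature limit. One can put the same question to the count (1.1). Is it true that
$$\#\operatorname{ext}\mathcal S^{q(\beta)}\longrightarrow\#\operatorname{ext}\mathcal T_\mu,\qquad\beta\to\infty\,?\tag{1.2}$$
If not, does the Laguerre product still say anything about positive temperatures?

We show that (1.2) holds only for $\mu=(n)$ and $\mu=(n-1,1)$, and we compute the limit of the left-hand side for every $\mu$. For bounded multiplicities, this limit is the square of (1.1) up to constant factors. We then show that the nondegenerate low-temperature polytope minimises all face numbers among generic invariant distributions.

The set $\mathcal S^q$ is a transportation polytope with equal margins. The bounds on its number of extreme points quoted in [CCGL] are $n!$ and $\binom{n^2}{2n-1}$. For arbitrary $n\times n$ margins the maximum is $n!\,n^{n-2}$ [KW, Bol]. Equal margins were studied by Loewy, Shier and Johnson [LSJ]. They introduced the two conditions called *stable* and *well structured* below and related them to the largest number of extreme points. We know their paper through the account in [vEM], and we claim no novelty for the location of that maximum. Comparing vertex numbers across a wall in the space of margins is also an established method [Bol, DKOS]. To our knowledge, the low-temperature enumeration, the square law, the generic minimum, the bounds for faces of higher dimension and the formula for the maximum are new.

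### 1.1. Outline of the paper

Section 2 collects what we need about supports of matrices and weighted trees. Section 3 states the results and illustrates them in small dimensions. All proofs are in Section 4.

## 2. Preliminaries

### 2.1. Stochastic matrices and their supports

Write $[n]=\{1,\dots,n\}$, $\mathbf 1=(1,\dots,1)$ and $q(A)=\sum_{i\in A}q_i$. The subvector of $q$ indexed by $A$ is $q_A$. Vectors need not be normalised.

For $q\in\mathbb R_+^n$, let $T(q)$ be the polytope of nonnegative matrices whose row sums and column sums both equal $q$. If $q\in\mathbb R_{++}^n$, then $P\mapsto\operatorname{diag}(q)P$ identifies $\mathcal S^q$ with $T(q)$. We write $f_d(q)$ for the number of $d$-dimensional faces.

The *support* of a matrix is the bipartite graph on all rows and columns whose edges are its positive entries. A *support of $q$* is the support of a matrix in $T(q)$. We use two standard facts [KW, DK].

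**(F1)** Supports of $q$ correspond bijectively to nonempty faces of $T(q)$, and the dimension of a face is the cycle rank of its support. Extreme points thus correspond to the supports that are forests, which we call *extreme supports*.

**(F2)** The margins $(r,c)$ of the nonnegative matrices with a given support $G$ form the relative interior of a polyhedral cone. By the supply–demand theorem, this cone is given by $r,c\ge0$, $r([n])=c([n])$ and $r(I)\le c(\Gamma_G(I))$ for all sets $I$ of rows, where $\Gamma_G(I)$ is the set of neighbours of $I$.

By (F2), the supports of a strictly positive $q$ depend only on the signs of the differences $q(A)-q(B)$. A *wall* is a hyperplane $q(A)=q(B)$ with $A,B$ disjoint and nonempty. A component of a support, with row indices $I$ and column indices $J$, always satisfies $q(I)=q(J)$.

### 2.2. Cold, stable and well-structured vectors

**Definition 2.1.** A vector $q\in\mathbb R^n_{++}$ is

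- *cold* if each entry exceeds the sum of all strictly smaller entries;
- *stable* if it lies on no wall, that is, if its subset sums are pairwise distinct;
- *well structured* if $|A|>|B|$ implies $q(A)>q(B)$.

It has *type* $\mu$ if its distinct values, in increasing order, have multiplicities $m_1,\dots,m_k$.

Each of the three properties passes to subvectors. A Gibbs vector is cold once $\beta\Delta\ge\log n$, where $\Delta$ is the smallest gap between distinct energies. For distinct energies it is stable for all but finitely many $\beta$, and well structured for small $\beta$.

For cold $q$, the sign of $q(A)-q(B)$ is decided by the heaviest block in which $A$ and $B$ have different numbers of elements. So all cold vectors of type $\mu$ have the same supports, and we may define
$$V_\mu:=\#\operatorname{ext}\mathcal S^q\qquad(q\text{ cold of type }\mu).$$
This is the eventual value of the left-hand side of (1.2). Moreover, each component of a support of a cold vector has as many rows as columns in every block. We call its number of rows its *size*.

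### 2.3. Weighted trees

Consider nodes $1,\dots,p$ with sizes $s_u>0$ and total size $N$. A forest $\Phi$ on these nodes has weight $\operatorname{wt}(\Phi)=\prod_{uv\in\Phi}s_us_v$. By Cayley's formula [St, §5.3], the spanning trees have total weight $N^{p-2}\prod_us_u$. If $\Phi$ consists of $r$ trees with total sizes $S_1,\dots,S_r$, contracting them gives
$$\sum_{\text{spanning trees }\tau\supseteq\Phi}\operatorname{wt}(\tau)=\operatorname{wt}(\Phi)\,N^{r-2}S_1\cdots S_r.\tag{2.1}$$

Now give the nodes real *charges* with sum zero. A spanning forest is *tight* if each of its trees has charge zero and no edge splits a tree into two parts of charge zero. Equivalently, the forest carries a nowhere-zero flow whose net outflow at each node is the charge. This flow is unique, and it orients the edges.

Every spanning tree contains exactly one tight forest, obtained by deleting the edges with zero flow. Summing (2.1) over tight forests therefore gives, for any charges,
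$$\sum_{\Phi\text{ tight}}\operatorname{wt}(\Phi)\prod_i(NS_i)=\prod_u(Ns_u).\tag{2.2}$$

## 3. Results

### 3.1. Extreme points at low temperature

For $\mu=(n)$ the extreme supports are the $n!$ perfect matchings. All other cold polytopes are built from this case by adding one energy level at a time.

**Proposition 3.1.** *Let $\mu=(m,\mu')$, where $\mu'$ is a composition of $N\ge1$. Call the rows and columns of the first block new, and the others old. Every extreme support of a cold vector of type $\mu$ arises exactly once as follows. Start from an extreme support for $\mu'$, with components of sizes $s_1,\dots,s_p$.*

1. *Match $j$ new rows with $j$ new columns, for some $0\le j\le m$.*
2. *Join each remaining new row to one old column, and each remaining new column to one old row. Give each old component a charge: the number of new rows joined to it minus the number of new columns joined to it.*
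3. *Choose a tight forest $\Phi$ on the old components. For each oriented edge $u\to v$, join a row of $u$ to a column of $v$. There are $\operatorname{wt}(\Phi)$ ways of doing so.*

We call these supports the *extensions* of the initial one.

For a nonzero vector $\nu$ of $k$ nonnegative integers, let $c_\nu$ be the number of connected extreme supports of a cold vector of type $\nu$, with zero parts deleted. Put
$$F(x_1,\dots,x_k)=\sum_\nu c_\nu\frac{x^\nu}{(\nu!)^2},\qquad \nu!=\prod_a\nu_a!,\qquad\theta=\sum_{a=2}^kx_a\frac{\partial}{\partial x_a}.$$

**Theorem 3.2.** *For every composition $\mu$ of $n$,*
$$V_\mu=(\mu!)^2\,[x^\mu]\,e^F.$$
*The numbers $c_\mu$ are determined recursively by $c_{(1)}=1$, by $c_{(m)}=0$ for $m\ge2$, and, for $k\ge2$ and $N=n-m_1$, by*
$$[x^\mu]\,e^{N\theta F}=\frac{N^{2m_1}}{(m_1!)^2}\,[x_2^{m_2}\cdots x_k^{m_k}]\,e^{N\theta F}.\tag{3.1}$$
*Moreover $V_\mu\ge\prod_a\widehat L_{m_a}(N_a^2)$, and $V_\mu=\#\operatorname{ext}\mathcal T_\mu$ if and only if $\mu=(n)$ or $\mu=(n-1,1)$.*

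### 3.2. The square law

Although (1.2) usually fails, the Laguerre product controls the low-temperature count.

**Theorem 3.3.** *For every $M\ge1$ there is a constant $C_M$ such that, for every $n$ and every composition $\mu$ of $n$ with all parts at most $M$,*
$$C_M^{-1}\,\bigl(\#\operatorname{ext}\mathcal T_\mu\bigr)^2\le V_\mu\le C_M\,\bigl(\#\operatorname{ext}\mathcal T_\mu\bigr)^2.$$

**Remark 1.** Some restriction on $\mu$ is needed, since $V_{(n)}=\#\operatorname{ext}\mathcal T_{(n)}=n!$.

**Remark 2.** Step 2 of Proposition 3.1 suggests why a square appears. A new row chooses where its population goes, and a new column chooses where its population comes from. Only the first choice is visible in $\mathcal T_\mu$. This explains the factors $\widehat L_{m_a}(N_a^2)$, but not the theorem: for nondegenerate levels their product is only of order $(n!)^2/n^2$. The missing factor comes from small components that are created in step 1 and absorbed much later in step 3.

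### 3.3. The fewest and the most faces

Let $f_d^-(n)$ denote the face numbers of a cold vector of type $(1,\dots,1)$.

**Theorem 3.4.** *All stable, well-structured vectors in $\mathbb R^n_{++}$ have the same face numbers $f_d^+(n)$. For every stable $q\in\mathbb R^n_{++}$ and every $d$,*
$$f_d^-(n)\le f_d(q)\le f_d^+(n).$$
*For stable $q$ and $d=0$, the lower bound is attained if and only if $q$ is cold, and the upper bound if and only if $q$ is well structured. The upper bound also holds for $q\in\mathbb R^n_{++}$ that are not stable.*

For a nondegenerate Hamiltonian, the two bounds are thus attained at low temperature and at high finite temperature. They hold at all but finitely many temperatures in between. The uniform vector shows that the lower bound needs stability. We do not know whether cold vectors also minimise the face numbers among generic vectors of a fixed degenerate type.

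Write $V_n^\pm=f_0^\pm(n)$.

**Proposition 3.5.** *We have $V_n^\pm=n!\,[z^n]\exp\bigl(\sum_{j\ge1}w_j^\pm z^j/j\bigr)$, where*
$$w_1^-=1,\qquad w_n^-=\frac n2\sum_{i=1}^{n-1}w_i^-w_{n-i}^-\quad(n\ge2),\tag{3.2}$$
$$w_n^+=-\frac1n\,[z^n]\exp\Bigl(-n\sum_{j\ge1}j^{j-1}z^j\Bigr).\tag{3.3}$$
*There is a constant $K>0$ such that, as $n\to\infty$,*
$$V_n^-\sim K\,(n!)^2,\qquad V_n^+\sim e^{-1/e}\,n!\,n^{n-2}.$$

The sequence $w_n^-=1,1,3,14,85,621,\dots$ and its growth rate are known in other contexts [OEIS]. Numerically, $K\approx0.218$.

### 3.4. Small dimensions

For nondegenerate levels the counts are as follows. The column $n=3$ agrees with [MH].

| $n$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| zero-temperature limit, $n!$ | 2 | 6 | 24 | 120 | 720 |
| low temperature, $V_n^-$ | 2 | 10 | 118 | 2606 | 90196 |
| high temperature, $V_n^+$ | 2 | 13 | 246 | 9391 | 587140 |

For $n=3$ and $n=4$, Proposition 3.1 gives the following values for all types.

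| $\mu$ | (1,1,1) | (1,2) | (2,1) | (3) |
|---|---|---|---|---|
| $\#\operatorname{ext}\mathcal T_\mu$ | 6 | 6 | 7 | 6 |
| $V_\mu$ | 10 | 10 | 7 | 6 |

| $\mu$ | (1,1,1,1) | (1,1,2) | (1,2,1) | (1,3) | (2,1,1) | (2,2) | (3,1) | (4) |
|---|---|---|---|---|---|---|---|---|
| $\#\operatorname{ext}\mathcal T_\mu$ | 24 | 24 | 28 | 24 | 28 | 28 | 34 | 24 |
| $V_\mu$ | 118 | 128 | 98 | 96 | 68 | 68 | 34 | 24 |

For example, type $(1,1,1)$ has 6, 3 and 1 extreme supports with component sizes $(3)$, $(2,1)$ and $(1,1,1)$. Adding one state extends each of them in 10, 14 and 16 ways respectively, so $V_{(1,1,1,1)}=60+42+16=118$.

## 4. Proofs

All the proofs use a description of how supports change under a small perturbation.

Let $q\in\mathbb R_+^n$ and $\xi\in\mathbb R^n$, with $q+\varepsilon\xi$ strictly positive for small $\varepsilon>0$. Let $G_0$ be a support of $q$. Isolated rows and columns count as components. Give the component with rows $I$ and columns $J$ the charge $\xi(I)-\xi(J)$.

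Regard each row–column edge as an arc from the component of its row to the component of its column. A set $D$ of edges is *admissible* for $G_0$ if its arcs contain no loop or directed cycle, and carry a strictly positive flow whose net outflow at each component is the charge.

**Lemma 4.1.** *For all small $\varepsilon>0$, the map $(G_0,D)\mapsto G_0\cup D$ is a bijection from the pairs with $D$ admissible for $G_0$ onto the supports of $q+\varepsilon\xi$.*

*Proof.* By (F2), the supports of $q+\varepsilon\xi$ do not depend on small $\varepsilon$, and each such support $G$ contains a support of $q$. Supports of $q$ are closed under unions, so $G$ contains a largest one, $G_0$. Let $X_0\in T(q)$ have support $G_0$, and put $D=G\setminus G_0$.

A loop or directed cycle in $D$ can be completed, by paths in $G_0$, to a cycle in $G$. Pushing a small amount around this cycle changes $X_0$ into an element of $T(q)$ with larger support, which is impossible. Any matrix in $T(q+\varepsilon\xi)$ with support $G$, restricted to $D$ and divided by $\varepsilon$, gives the required flow. So $D$ is admissible.

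Conversely, let $D$ be admissible for $G_0$. Extend its flow to a real matrix $Y$, vanishing off $G_0\cup D$, whose row and column sums are $\xi$. This is possible because each component is connected and its remaining row and column requirements have equal totals. Then $X_0+\varepsilon Y$ lies in $T(q+\varepsilon\xi)$ and has support $G_0\cup D$.

Finally, any element of $T(q)$ supported in $G_0\cup D$ induces a nonnegative circulation on the acyclic set $D$, and so vanishes on $D$. Hence $G_0$ is the largest support of $q$ in $G_0\cup D$, and the map is injective. ∎

### Proof of Proposition 3.1

Apply Lemma 4.1 to $q=(0,\dots,0,q')$, with $q'$ cold of type $\mu'$, and let $\xi$ be the indicator of the first block. The perturbed vector is cold of type $\mu$. The components of $G_0$ are the old components, of charge $0$, the new rows, of charge $1$, and the new columns, of charge $-1$.

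The graph $G_0\cup D$ is a forest exactly when $G_0$ is a forest and $D$ is a forest on its components. The flow on $D$ is then integral. A new row has only outgoing arcs, with total flow $1$, so it has exactly one arc. The same holds for a new column. These arcs are the choices in steps 1 and 2. The remaining arcs are admissible exactly when they form a tight forest on the old components, oriented by its flow. This is step 3. ∎

### Proof of Theorem 3.2

An extreme support is a partition of the rows and columns into components, with a connected extreme support on each. A component of type $\nu$ uses $\nu_a$ rows and $\nu_a$ columns of block $a$. The exponential formula, with rows and columns labelled separately, gives the expression for $V_\mu$. The values $c_{(m)}$ follow from Birkhoff's theorem.

In the same way, $(\mu!)^2[x^\mu]e^{N\theta F}$ counts extreme supports, with each component weighted by $N$ times its number of old rows. Extensions with $j>0$ have weight zero. For $j=0$ there are $N^{2m_1}$ choices in step 2. For each of them, the total weight of the choices in step 3 is $\prod_u(Ns_u)$, by (2.2). Summing over the old supports gives (3.1). The left-hand side of (3.1) is $N^2c_\mu/(\mu!)^2$ plus terms involving smaller types only, so (3.1) determines $c_\mu$.

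Steps 1 and 2 offer $\widehat L_m(N^2)$ choices, and step 3 offers at least one. This proves the lower bound, which is strictly larger than (1.1) if $N_1\ge2$. If $N_1\le1$, then $\mu=(n)$ or $\mu=(n-1,1)$. In the first case both counts are $n!$. In the second there is a single old component, and both counts are $\widehat L_{n-1}(1)$. ∎

### Proof of Theorem 3.3

Positive constants $C,\kappa$ and implied constants depend only on $M$. For $1\le m\le M$ and $N\ge1$,
$$1+\frac{2m^2}N\le\frac{\widehat L_m(N)^2}{N^{2m}}\le1+\frac{2m^2}N+\frac C{N^2}.\tag{4.1}$$
The $N_a$ with $a<k$ are distinct positive integers, so $\prod_{a<k}(1+C/N_a^2)$ is bounded. We must therefore determine the growth in each step up to a relative error $O(N^{-2})$.

**Upper bound.** For a list of component sizes $s=(s_1,\dots,s_p)$ with sum $N$, put
$$h(s)=2^{p-1}N^{p-2}s_1\cdots s_p\ge1.$$
We claim that, when a level of multiplicity $m\le M$ is added, the lists $s'$ of the extensions satisfy
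$$\sum_{\text{extensions}}h(s')\le N^{2m}\Bigl(1+\frac{2m^2}N+\frac C{N^2}\Bigr)h(s).\tag{4.2}$$
The sum of $h$ over the extreme supports of the ground level is bounded. Iterating (4.2), and using (4.1) and $h\ge1$, then gives the upper bound.

*Step 1: a probabilistic form of the sum.* Let $s_1$ be the largest size, and put $n=N+m$, $\pi_u=s_u/N$ and $\delta=1-\pi_1$. Draw a spanning tree $\tau$ on $[p]$ with probability proportional to $\operatorname{wt}(\tau)$. Independently, place $2l$ *marks* at independent nodes with law $\pi$. Give $l$ of the marks charge $1$ and the others charge $-1$.

Let $\Phi$ be the tight forest in $\tau$, and let $|\Phi|$ be its number of edges. Suppose its $i$th tree has total size $S_i$ and contains $l_i$ positive marks. Define
$$\Pi=\prod_i\Bigl(1+\frac{l_i}{S_i}\Bigr)\le2^l,\qquad\Theta_l=\Bigl(\frac nN\Bigr)^{p-2}\,\mathbb E\bigl[2^{-|\Phi|}\,\Pi\bigr].$$

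An extension with $j=m-l$ and forest $\Phi$ has $j$ components of size $1$ and $p-|\Phi|$ components of sizes $S_i+l_i$. By (2.1), given the marks, a tight forest $\Phi$ occurs with probability
$$\operatorname{wt}(\Phi)\,N^{-|\Phi|}\prod_iS_i\Big/\prod_us_u.$$
Substituting, and bounding a factor $(n/N)^{-|\Phi|}$ by $1$, we obtain
$$\sum_{\text{extensions}}\frac{h(s')}{N^{2m}h(s)}\le\sum_{j=0}^m\binom mj^2j!\Bigl(\frac{2n}{N^2}\Bigr)^j\Theta_{m-j}.\tag{4.3}$$

Since $p-1\le\delta N$, we have $(n/N)^{p-2}\le e^{m\delta}$. So every $\Theta_l$ is bounded, and the terms with $j\ge2$ contribute $O(N^{-2})$.

With probability at least $1-2m\delta$, all marks lie at node $1$. In that case $\Pi=1+l/s_1\le1+l(1/N+\delta)$. Hence $\Theta_{m-1}\le1+C\delta+C/N$. Since $C\delta/N-\kappa\delta^2=O(N^{-2})$, the claim (4.2) will follow from
$$\Theta_m\le1-\kappa\delta^2+C\delta/N+C/N^2.\tag{4.4}$$

To prove (4.4), we use the following consequence of (2.1). For a fixed tree $R$ on a subset of the nodes,
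$$\mathbb P(R\subseteq\tau)=\pi(R)\prod_{u\in R}\pi_u^{\deg_Ru-1}.\tag{4.5}$$

*Step 2: the case $\delta\le\delta_0$.* Here $\delta_0\le1/2$ is a small constant, chosen below. Put $\sigma=\sum_{u\ne1}\pi_u^2$.

Suppose that the paths from two given marks to node $1$ share a node other than $1$, and let $u$ be the first shared node. Their union consists of $u$, node $1$, and three possibly empty sequences of further nodes. By (4.5), the probability of such a configuration, including the positions of the two marks, is at most $\pi_u^2$ times the product of $\pi_v$ over those further nodes. The event therefore has probability at most $\sigma(1-\delta)^{-3}\le8\sigma$.

If this event occurs for no pair of marks, each edge on one of the paths cuts off exactly one mark, and so belongs to $\Phi$. Then $|\Phi|$ is at least the number of marks outside node $1$. All marks also lie in the tree of $\Phi$ containing node $1$. Thus
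$$\mathbb E\bigl[2^{-|\Phi|}\Pi\bigr]\le(1+m/s_1)(1-\delta/2)^{2m}+C\sigma.$$

Put $y=\delta-(p-1)/N=\sum_{u\ne1}(s_u-1)/N\ge0$. Writing $s_u^2=s_u+s_u(s_u-1)$ gives $\sigma\le\delta/N+\delta y$. Also $(1+m/s_1)/(1+m/N)\le1+2m\delta/N$. Therefore
$$\log\Theta_m\le m(\delta-y)+2m\log(1-\delta/2)+\frac{C\delta}N+C\delta y\le-\frac{\delta^2}4+\frac{C\delta}N-y(1-C\delta).$$
Choosing $\delta_0\le1/C$ gives (4.4).

*Step 3: the case $\delta>\delta_0$.* It suffices to prove $\Theta_m\le1-\kappa+o(1)$ as $N\to\infty$, uniformly in $s$. Bounded values of $N$ are covered by the last term of (4.4).

By (4.5), the path between two marks is $(u_1,\dots,u_r)$ with probability
$$\pi_{u_1}\cdots\pi_{u_r}\,(\pi_{u_1}+\dots+\pi_{u_r}).$$
This is the law of the initial run of distinct values in an independent $\pi$-sequence, a correspondence due to Camarri and Pitman [CP]. It has two consequences.

- The path has total size at most $x$ with probability at most $x^2/N$. Indeed $r\le x$, and the last factor is at most $x/N$.
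- By Maclaurin's inequality, the path has at least $r$ nodes with probability at most $e^{-r(r-1)/(2N)}$. Its expected number of nodes is therefore $O(\sqrt N)$.

Put $\rho=N^{1/4}$, call a node *small* if $s_u\le\rho$, and let $\eta$ be the $\pi$-mass of the small nodes. A mark is independent of the path between two other marks, so it lies at a small node of that path with probability $O(\rho/\sqrt N)$. Hence, with probability $1-o(1)$, every path between two marks has total size greater than $2\rho$, and no mark at a small node lies on the path between two other marks.

Assume that this event occurs. A tree of $\Phi$ containing a mark contains at least two, together with the path between them. So $\Pi=1+o(1)$.

A mark at a small node is the only mark there, and that node is a leaf of the subtree spanned by the marks. Its pendant edge therefore belongs to $\Phi$. Two such marks cannot share a pendant edge, because the path between them would have size at most $2\rho$. So $|\Phi|$ is at least the number of marks at small nodes, and
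$$\mathbb E\bigl[2^{-|\Phi|}\Pi\bigr]\le(1-\eta/2)^{2m}+o(1).$$

We also need a bound for small $\eta$. If $|\Phi|=0$, all node charges vanish, and the position of the first mark is determined by the others. Hence $\mathbb P(|\Phi|=0)\le\pi_1\le1-\delta_0$, and the same expectation is at most $1-\delta_0/2+o(1)$.

Finally $p\le\eta N+N/\rho$, so
$$\Theta_m\le e^{m\eta}\min\bigl\{(1-\eta/2)^{2m},\,1-\delta_0/2\bigr\}+o(1).$$
The main term is continuous in $\eta\in[0,1]$. It is less than $1$ at $\eta=0$, and at most $e^{-\eta^2/4}$ elsewhere. Its maximum is therefore less than $1$. This proves (4.4) and the upper bound.

**Lower bound.** Fix a large constant $N_*>M$. The finitely many compositions with $n<N_*+M$ may be ignored.

In this part only, label the levels that have at least $N_*$ states below them by $t=1,\dots,r$, in order of *increasing* energy. Let $m_t$ be the multiplicity of level $t$, and $N_t$ the number of states below it. Thus $N_{t+1}=N_t+m_t$, $N_{r+1}=n$ and $N_1<N_*+M$. By (4.1), it suffices to show
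$$V_\mu\ge\kappa\prod_tN_t^{2m_t}\Bigl(1+\frac{2m_t^2}{N_t}\Bigr).\tag{4.6}$$

The lowest $N_1$ states form at least two levels, so they have a connected extreme support. Indeed, in Proposition 3.1 one can join all new rows to the first component, join all new columns to the last, and take a path through all components. Fix such a support and call it the *core*.

A *schedule* is a set $J\subseteq[r]$ together with a later step $b(t)>t$ for each $t\in J$. It is *proper* if no $b(t)$ lies in $J$. Put
$$d_u=\#\{t\in J:t<u\le b(t)\}.$$
Given a proper schedule, perform the following extensions for $u=1,\dots,r$.

- If $u\in J$, match one new row with one new column, in one of $m_u^2$ ways. Call this component a *spare*.
- Join every other new row and column to the core, whose current size is $N_u-d_u$.
- For each $t$ with $b(t)=u$, choose one of the $2m_u$ edges just added, and reroute it through the spare created at step $t$. Spares assigned to the same edge are traversed in order of creation.

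Each rerouted path alternates between rows and columns and carries one unit of flow, so these are extensions as in Proposition 3.1. Different schedules or choices give different sequences of extensions, and hence different supports. A proper schedule produces at least
$$\prod_uN_u^{2m_u}\Bigl(1-\frac{d_u}{N_u}\Bigr)^{2m_u}\ \prod_{t\in J}\frac{2m_t^2m_{b(t)}}{N_t^2}$$
supports.

Suppose also that $Q:=\sum_ud_u^2/N_u^2\le1/4$. Since $1-x\ge e^{-x-x^2}$ on $[0,1/2]$, this number is at least
$$e^{-M/2}\prod_uN_u^{2m_u}\prod_{t\in J}\lambda_{t,b(t)},\qquad\lambda_{tb}:=\frac{2m_t^2m_b}{N_t^2}\exp\Bigl(-2\sum_{t<u\le b}\frac{m_u}{N_u}\Bigr).\tag{4.7}$$

Comparing sums with integrals gives
$$\lambda_{tb}=\frac{2m_t^2m_b}{N_b^2}\bigl(1+O(N_t^{-1})\bigr),\qquad\Lambda_t:=\sum_{b>t}\lambda_{tb}=2m_t^2\Bigl(\frac1{N_t}-\frac1n\Bigr)+O(N_t^{-2}).$$
As $\sum_tm_t^2\le Mn$, the sum of $\prod_{t\in J}\lambda_{t,b(t)}$ over *all* schedules is
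$$Z=\prod_t(1+\Lambda_t)\ge\kappa\prod_t\Bigl(1+\frac{2m_t^2}{N_t}\Bigr).$$

Choose a schedule with probability $Z^{-1}\prod_{t\in J}\lambda_{t,b(t)}$. The choices for different $t$ are independent. With constants independent of $N_*$,
$$\mathbb P(t\in J,\ b(t)=b)\le C/N_b^2,\qquad\mathbb P(b\in J)\le C/N_b.$$
There are at most $N_b$ steps before step $b$. So the schedule is improper with probability at most $C\sum_bN_b^{-2}\le C/N_*$.

Each $d_u$ is a sum of independent indicators, with mean at most $CN_u\sum_{b\ge u}N_b^{-2}\le C$. Hence $\mathbb Ed_u^2\le C$ and $\mathbb EQ\le C/N_*$.

For $N_*$ large, the proper schedules with $Q\le1/4$ therefore carry at least half of $Z$. Summing (4.7) over them proves (4.6). ∎

### Proof of Theorem 3.4

For stable $q$, let $\gamma(q;t)$ be the sum of $t^{\dim}$ over the faces with connected support. Each component of a support of $q$ has the same row and column indices. Hence
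$$\sum_df_d(q)\,t^d=\sum_{\mathcal P}\prod_{S\in\mathcal P}\gamma(q_S;t),\tag{4.8}$$
where $\mathcal P$ runs over the set partitions of $[n]$. It is therefore enough to bound $\gamma$. Inequalities between polynomials are coefficientwise.

*Step 1: crossing one wall.* Suppose that $q\in\mathbb R^n_{++}$ lies on exactly one wall $q(A)=q(B)$, where $|A|\ge|B|$. Choose $\xi$ with $\xi(A)-\xi(B)=1$. We claim that, for small $\varepsilon>0$,
$$\gamma(q+\varepsilon\xi;t)\ge\gamma(q-\varepsilon\xi;t),\tag{4.9}$$
with equality if $|A|=|B|$, and with strict inequality in the constant term if $|A|>|B|$.

Let $G_0$ be a support of $q$. For a component with rows $I$ and columns $J$, the pair $(I\setminus J,J\setminus I)$ is $(\emptyset,\emptyset)$, $(A,B)$ or $(B,A)$. The corresponding charges for $\xi$ are $0$, $1$ and $-1$.

If all charges vanish, only $D=\emptyset$ is admissible, and $G_0$ contributes equally to both sides. Otherwise, since row sets are disjoint, there is exactly one component $H$ of charge $1$ and one component $H'$ of charge $-1$. The component $H$ has $|A|-|B|$ more rows than columns, and $H'$ has $|A|-|B|$ more columns than rows.

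Let $D$ be admissible for $-\xi$. Its flow is acyclic and decomposes into paths from $H'$ to $H$. Thus $D$ meets $H'$ only in rows and $H$ only in columns.

Fix an injection $\psi$ of the rows of $H'$ into its columns, and of the columns of $H$ into its rows. On the other components, let $\psi$ exchange row $i$ with column $i$. Applying $\psi$ to both ends of every edge reverses every arc of $D$, and so produces a set admissible for $\xi$. This map is injective, and it preserves connectedness and the number of edges. By Lemma 4.1, this proves (4.9). If $|A|=|B|$, symmetry gives equality.

Now let $|A|>|B|$. Form $G_0$ from three pieces: an extreme support for the margins $(q_A,q_B)$, its transpose, and the diagonal edges outside $A\cup B$. The first two pieces are connected, by the classification of components above. Let $D$ be a directed path from $H$ to $H'$ through all components, starting at a row outside the image of $\psi$. Then $G_0\cup D$ is a spanning tree that the injection misses. This proves strictness.

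*Step 2: moving along $\mathbf 1$.* Let $q$ be stable. Perturb it, without crossing a wall, so that the numbers
$$\frac{q(B)-q(A)}{|A|-|B|}\qquad(A,B\text{ disjoint},\ |A|>|B|\ge0)$$
are pairwise distinct. This is possible because they are distinct linear forms in $q$. The line $q+s\mathbf 1$ then crosses walls one at a time, and meets no wall with $|A|=|B|$. By (4.9), $\gamma$ increases with $s$, and its constant term increases strictly at every crossing.

*Step 3: the upper bound.* The well-structured vectors form an open convex set that meets only walls with $|A|=|B|$. Join two stable points of this set by a generic segment. Step 1 shows that $\gamma$ takes the same value at both; call it $\gamma_n^+$.

For large $s$, the vector $q+s\mathbf 1$ is well structured. Hence $\gamma(q;t)\le\gamma_n^+(t)$. The constant terms agree exactly when no wall is crossed for $s>0$, that is, when $q$ is well structured. By (4.8), this proves the assertions about $f_d^+$ for stable $q$.

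For arbitrary $q\in\mathbb R^n_{++}$, choose $\xi$ so that $q+\varepsilon\xi$ is stable for small $\varepsilon$. Every component of a support $G_0$ of $q$ has a row and a column. So any tight forest on the components can be realised as an admissible set $D$, and $G_0\cup D$ has the same cycle rank as $G_0$. Lemma 4.1 gives $f_d(q)\le f_d(q+\varepsilon\xi)\le f_d^+(n)$.

*Step 4: the lower bound.* Let $\gamma_n^-$ be the value of $\gamma$ at a cold stable vector. We prove by induction on $n$ that $\gamma(q;t)\ge\gamma_n^-(t)$, with equal constant terms only for cold $q$. The case $n=1$ is trivial.

Sort the entries of $q$, and decrease $s$ until the smallest entry of $q+s\mathbf 1$ vanishes. This gives a vector $q^0=(0,q')$, and $q'$ is stable by the choice made in Step 2. That step also gives
$$\gamma(q;t)\ge\gamma(q^0+\varepsilon\mathbf 1;t).$$

Apply Lemma 4.1 at $q^0$ with $\xi=\mathbf 1$. The first row has charge $1$, the first column has charge $-1$, and all other components have charge $0$. The admissible sets $D$ therefore depend only on the sizes of these components, up to relabelling. Consequently
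$$\gamma(q^0+\varepsilon\mathbf 1;t)=\sum_{\mathcal P}\omega_{\mathcal P}(t)\prod_{S\in\mathcal P}\gamma(q'_S;t).\tag{4.10}$$
Here $\mathcal P$ runs over the partitions of the indices of $q'$, and $\omega_{\mathcal P}(t)=\sum_Dt^{|D|-|\mathcal P|-1}$ is a sum over connected admissible sets. This polynomial has nonnegative coefficients and does not depend on $q'$.

If $q'$ is cold, so is $q^0+\varepsilon\mathbf 1$. Thus substituting $\gamma^-_{|S|}$ for $\gamma(q'_S)$ in (4.10) yields $\gamma_n^-$. The induction hypothesis now gives $\gamma(q;t)\ge\gamma_n^-(t)$.

Suppose that the constant terms agree. Then no wall was crossed between $q$ and $q^0+\varepsilon\mathbf 1$. The partition with one block has $\omega_{\mathcal P}(0)=(n-1)^2>0$, so also $\gamma(q';0)=\gamma^-_{n-1}(0)$. By induction $q'$ is cold. Hence $q^0+\varepsilon\mathbf 1$ is cold, and so is $q$. Equation (4.8) completes the proof. ∎

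### Proof of Proposition 3.5

Put $c_n^\pm=\gamma_n^\pm(0)$, $w_n^\pm=c_n^\pm/(n-1)!$ and $W_\pm=\sum_nw_n^\pm z^n$. The exponential formula for $V_n^\pm$ is (4.8) at $t=0$.

*The recursion for $w_n^-$.* Take $m=1$ in Proposition 3.1. A connected extension is a path from the new row to the new column through all old components, in some order. For each order there are $\prod_us_u^2$ such paths. Hence
$$\frac{W_-}z=\sum_{n\ge0}c^-_{n+1}\frac{z^n}{n!}=\Bigl(1-\sum_{n\ge1}n^2c_n^-\frac{z^n}{n!}\Bigr)^{-1}=\frac1{1-zW_-'}.$$
Thus $W_-=z+zW_-W_-'$, which is (3.2).

*The formula for $w_n^+$.* Apply Lemma 4.1 to $\mathbf 1+\varepsilon\xi$ with $\xi$ stable. This vector is stable and well structured. An extreme support consists of one of the $n!$ perfect matchings, together with a tight forest on its $n$ components of size $1$. Weight each resulting component by $n$ times its size. By (2.2), the total weight is $n!\,n^n$. In other words,
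$$[z^n]\,e^{nW_+}=n^n.$$

Let $y(z)$ solve $y=ze^{W_+(y)}$. Lagrange inversion [St, §5.4] gives $[z^n]W_+(y(z))=n^{n-1}$. So $W_+(y(z))=U(z)$, where $U(z)=\sum_jj^{j-1}z^j$, and $z=ye^{-U(z)}$. A second Lagrange inversion gives (3.3).

*An estimate for powers.* We use a standard argument for rapidly growing series (cf. [Ben]). Let $A=\sum_{j\ge1}a_jz^j$ have positive, log-convex coefficients with $a_{j-1}/a_j=O(1/j)$. Then $a_ia_{j-i}\le a_2a_{j-2}$ for $2\le i\le j-2$, so $[z^j]A^2\le Ca_j/j$. In particular $A^2\le CA$ coefficientwise, and hence
$$[z^j]A^r\le C^{r-1}a_j/j\qquad(r\ge2).\tag{4.11}$$

*Asymptotics of $V_n^+$.* Write $U=z(1+A)$, with $a_j=(j+1)^j$. By (3.3),
$$\frac{w_n^+}{n^{n-1}}=\sum_{p=1}^n\frac{(-1)^{p-1}}{p!}\,\frac{[z^{n-p}](1+A)^p}{n^{n-p}}.$$
By (4.11), the last fraction is bounded by $C_1^p$ for some constant $C_1$, and tends to $pe^{1-p}$ for fixed $p$. Dominated convergence gives $w_n^+\sim e^{-1/e}n^{n-1}$, that is, $c_n^+/n!\sim e^{-1/e}n^{n-2}$. Applying (4.11) with $a_j=j^{j-2}$ to the exponential formula gives $V_n^+\sim c_n^+$.

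*Asymptotics of $V_n^-$.* Theorem 3.3 with $M=1$ shows that $V_n^-$ is of order $(n!)^2$. In particular $c_n^-/n!=O(n!)$. So (4.11) with $a_j=j!$ gives $V_n^-=c_n^-+O((n!)^2/n)$.

It follows that $\alpha_n=w_n^-/(n+1)!$ is bounded, and bounded away from zero for large $n$. In (3.2), the terms with $3\le i\le n-3$ sum to $O((n-2)!)$. Therefore
$$\alpha_n=\frac n{n+1}\,\alpha_{n-1}+\frac1{n+1}\,\alpha_{n-2}+O(n^{-2}).$$
Equivalently, $\alpha_n-\alpha_{n-1}=-(\alpha_{n-1}-\alpha_{n-2})/(n+1)+O(n^{-2})$. The differences are thus $O(1/n)$, and substituting this back shows that they are $O(n^{-2})$. Hence $\alpha_n$ converges to some $K>0$, and
$$V_n^-\sim c_n^-=(n-1)!\,(n+1)!\,\alpha_n\sim K(n!)^2.\qquad∎$$
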